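\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{notation}[lemma]{Notation}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\W}{\mathcal W}
\newcommand{\B}{\mathcal B}
\newcommand{\A}{\mathcal A}
\newcommand{\Q}{\mathcal Q}
\newcommand{\I}{\mathcal I}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\iu}{\mathrm i}
\newcommand{\Cobs}{C_{\mathrm{obs}}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Parameter Robust Preconditioning for Photoacoustic Tomography, with Nearly Linear Cost for Quadratic Splines on the Square}
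\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We precondition the space-time optimality system of Beigl, Scherzer, Sogn and Zulehner for recovering the initial value of a wave from surface measurements. The condition number is at most $2$ for every conforming discretization, every regularization parameter $\alpha>0$ and every augmentation parameter $\rho\ge0$. For constant sound speed and their quadratic splines on the unit square, the preconditioner is built and applied in a number of operations that is linear in the number $N$ of unknowns, up to powers of $\log(N+(\alpha+\rho)^{-1})$. This holds for every measurable part of a Lipschitz observation curve and every observation time. On the unit cube the same bound holds for the application, while the set-up costs $N^{3/2}$ up to such factors.
\end{abstract}

\section{Introduction}\label{sec:intro}
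This paper constructs a preconditioner for the optimality system of a regularized inverse problem for the wave equation, and bounds both its condition number and its cost. The model problem is Photoacoustic Tomography (PAT). A laser pulse generates an initial pressure $u$, and the pressure wave $y$ solves
\begin{equation}\label{eq:pat}
 y''-\Delta y=0\ \text{ in }\Omega\times(0,T),\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=u,\quad y'(0)=0.
\end{equation}
From measurements $z$ of $y$ on a surface $\Gamma$ inside $\Omega$, one estimates $u$ by minimizing
\begin{equation}\label{eq:tik}
 \tfrac12\norm{y-z}^2_{L^2(\Gamma\times(0,T))}+\tfrac\alpha2\norm{\nabla u}^2_{L^2(\Omega)}\quad\text{subject to \eqref{eq:pat}}.
\end{equation}

Beigl, Scherzer, Sogn and Zulehner \cite{BSSZ} discretize an augmented Lagrangian of this problem, with parameter $\rho>0$, in space and time. Their main result \cite[Theorem 4.4]{BSSZ} is a block diagonal preconditioner whose condition number is bounded independently of $\alpha$ and of the discretization. They point out two limitations. First, the bound depends on $\rho$. Their good reconstructions need a small $\rho$, and for $\alpha=10^{-7}$ their iteration count rises from $7$ at $\rho=1$ to $769$ at $\rho=10^{-7}$. Second, the blocks are space-time matrices, which they invert by a sparse direct solver. This is the bottleneck of their method.

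We address both limitations without changing the discrete system. Theorem~\ref{th:robust} gives a condition number of at most $2$ for all $\alpha>0$ and $\rho\ge0$, on general domains and for all conforming spaces. It requires an approximate inverse of the reduced Hessian. Our main result, Theorem~\ref{th:main}, supplies one for uniform splines of degree $p\ge2$ on $\Omega=(0,1)^d$, $d=2,3$, and keeps the bound $2$. The case $p=2$ is the discretization of \cite{BSSZ}. The costs for $N$ unknowns are as follows, up to powers of $\log(N+(\alpha+\rho)^{-1})$.
\begin{center}
\begin{tabular}{|l||c|c||c|c|}\hline
 &\multicolumn{2}{c||}{$d=2$}&\multicolumn{2}{c|}{$d=3$}\\
 &set-up&application&set-up&application\\\hline\hline
 blocks of \cite{BSSZ}, standard nested dissection&$N^2$&$N^{4/3}$&$N^{9/4}$&$N^{3/2}$\\\hline
 $p\le d$, any $\Gamma$&$N$&$N$&$N^{3/2}$&$N$\\\hline
 any $p$, $\Gamma$ with axis-parallel faces&$N$&$N$&$N^{3/2}$&$N$\\\hline
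 any $p$, any $\Gamma$&$N^{4/3}$&$N$&$N^{7/4}$&$N^{5/4}$\\\hline
\end{tabular}
\end{center}
For fixed $\rho>0$ these costs do not depend on $\alpha$ at all. As in \cite{BSSZ}, no observability inequality is assumed, so limited views and short observation times are covered. The main tool is a representation of the measurements by windowed Fourier coefficients. We show that each discrete wave contributes appreciably to only a few of them.

Mixed formulations of hyperbolic inverse problems were studied in \cite{CM}. Preconditioners that are robust in $\alpha$ under limited observation are given in \cite{MNN} for elliptic problems and in \cite{BSZ} for distributed control of the heat and wave equations. Like \cite{BSSZ}, these results are stated in terms of Riesz maps of the state space. Splitting off the kernel of the constraint and using the reduced Hessian is classical \cite{BG,PR}, and Theorem~\ref{th:robust} is an elementary quantitative version of this idea. Hessians of wave problems have been approximated by probing \cite{Dem}, by hierarchical matrices \cite{Amb} and frequency by frequency in data space \cite{SG}; see \cite{KRST} for fast iterative methods in PAT. We know of no earlier proof of a uniform condition number together with nearly linear cost for \eqref{eq:tik} without an observability assumption. Our windows follow the Whitney decompositions used by Israel \cite{Isr} for time-frequency localization operators. Fast direct solvers that work in frequency space are known for nonuniform Fourier matrices \cite{WEB,LL}, and nested dissection is due to George \cite{Geo}.

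Section~\ref{sec:saddle} recalls the saddle point problem, and Section~\ref{sec:robust} introduces the preconditioner. Section~\ref{sec:loc} proves the localization of discrete waves. Section~\ref{sec:fast} uses it to prove the main result.

\subsection*{Basic notation}
\begin{notation}
The domain $\Omega\subset\R^d$ is bounded and Lipschitz. The set $\Gamma$ is a measurable subset of the boundary of a Lipschitz domain $\Omega_s\Subset\Omega$. We write $\Omega_T=\Omega\times(0,T)$ and $\Gamma_T=\Gamma\times(0,T)$. A norm without subscript is that of $L^2(\Omega)$ or the spectral norm of a matrix, and $|\cdot|$ is the Euclidean norm. Inequalities between symmetric operators refer to their quadratic forms. The constants $c,C>0$ depend only on $d$, $T$, the geometry and the spline degree.
\end{notation}

\section{The saddle point problem}\label{sec:saddle}
Let $\W y=y''-\Delta y$. Let $Y$ be the space of weak solutions of the Dirichlet problem for the wave equation with $\W y\in L^2(\Omega_T)$, $y(0)\in H^1_0(\Omega)$ and $y'(0)\in L^2(\Omega)$. Put
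\[
 \Lambda=L^2(\Omega_T)\times L^2(\Omega),\qquad \B y=(\W y,y'(0)),\qquad \norm y_Y^2=\norm{\B y}_\Lambda^2+\norm{\nabla y(0)}^2 .
\]
By \cite[Section 2 and Lemma 3.2]{BSSZ}, $Y$ is a Hilbert space, the map $y\mapsto(\B y,y(0))$ is a bijection onto $\Lambda\times H^1_0(\Omega)$, and
\begin{equation}\label{eq:obs}
 \max_{0\le t\le T}\norm{y(t)}\le C\norm y_Y,\qquad \norm y_{L^2(\Gamma_T)}\le\Cobs\norm y_Y\qquad\text{for all }y\in Y.
\end{equation}
Any valid upper bound may serve as $\Cobs$.

\begin{definition}[Optimality system \cite{BSSZ}]
Let $Y_h$ be a finite dimensional subspace of $Y$, or $Y$ itself. Set $Y_h^0=\{y\in Y_h:y(0)=0\}$ and $\Lambda_h=\B Y_h^0$. For $\alpha>0$ and $\rho\ge0$ let
\[
 a(y,\tilde y)=(y,\tilde y)_{L^2(\Gamma_T)}+\alpha(\nabla y(0),\nabla\tilde y(0))+\rho(\B y,\B\tilde y)_\Lambda .
\]
The optimality system is $\A(y,\lambda)=((z,\cdot)_{L^2(\Gamma_T)},0)$, where $\A$ is defined on $Y_h\times\Lambda_h$ by
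\begin{equation}\label{eq:A}
 \langle\A(y,\lambda),(\tilde y,\tilde\lambda)\rangle=a(y,\tilde y)+(\B\tilde y,\lambda)_\Lambda+(\B y,\tilde\lambda)_\Lambda .
\end{equation}
\end{definition}

The map $\B$ is an isometry from $Y_h^0$ onto $\Lambda_h$. Projecting $\B y$ orthogonally onto $\Lambda_h$ therefore gives the direct sum
\[
 Y_h=\mathcal N_h\oplus Y_h^0,\qquad \mathcal N_h=\{y\in Y_h:\B y\perp\Lambda_h\}.
\]
Hence every $u\in U_h=\{y(0):y\in Y_h\}$ is the initial value of exactly one $Eu\in\mathcal N_h$. This \emph{discrete wave} minimizes $\norm{\B y}_\Lambda$ among all $y\in Y_h$ with $y(0)=u$. The \emph{reduced Hessian} is the inner product $H(u,\tilde u)=a(Eu,E\tilde u)$ on $U_h$.

The preconditioner $\mathcal P$ of \cite{BSSZ} is the operator of the quadratic form $a(y,y)+\norm\lambda_\Lambda^2$. Its dependence on $\rho$ is not an artefact of the analysis.

\begin{lemma}
Let $\rho>0$ and $U_h\ne\{0\}$. If some $0\ne w\in Y_h^0$ vanishes on $\Gamma_T$, then $\kappa(\mathcal P^{-1}\A)\ge\rho^{-1/2}$.
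\end{lemma}
\begin{proof}
For $0\neq y\in\mathcal N_h$ the pair $(y,0)$ is an eigenvector of $\mathcal P^{-1}\A$ with eigenvalue $1$. Testing \eqref{eq:A} with $(w,0)$ and $(0,\B w)$ shows that the norm of $\mathcal P^{-1}\A$ is at least $\norm{\B w}_\Lambda/a(w,w)^{1/2}=\rho^{-1/2}$.
\end{proof}

\section{Robust preconditioning}\label{sec:robust}
Fix $\gamma\ge16(\rho+\Cobs^2)$ and an inner product $\widehat H$ on $U_h$. We write $y=Eu+w$ with $w\in Y_h^0$ and define the symmetric operator $\Q$ by
\begin{equation}\label{eq:Q}
 \langle\Q(y,\lambda),(y,\lambda)\rangle=\widehat H(u,u)+\gamma\norm{\B w}_\Lambda^2+\gamma^{-1}\norm\lambda_\Lambda^2 .
\end{equation}
Let $G$ be the operator of $(\B\cdot,\B\cdot)_\Lambda$ on $Y_h^0$. If $\Lambda_h$ is identified with $Y_h^0$ through $\B$, then
\begin{equation}\label{eq:Qinv}
 \Q^{-1}(f,g)=\big(E\widehat H^{-1}E'f+\gamma^{-1}G^{-1}(f|_{Y_h^0}),\ \gamma G^{-1}g\big).
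\end{equation}

\begin{theorem}\label{th:robust}
Let $\alpha>0$, $\rho\ge0$ and $H\le\widehat H\le\vartheta H$. Then $\Q^{-1}\A$ is an isomorphism of $Y_h\times\Lambda_h$, self-adjoint for the inner product \eqref{eq:Q}, and
\[
 \kappa(\Q^{-1}\A)\le\tfrac{21}{11}\,\vartheta .
\]
In particular, $\kappa(\Q^{-1}\A)\le2$ if $\vartheta\le22/21$.
\end{theorem}
\begin{proof}
Self-adjointness follows from the symmetry of $\A$. Let $\Q_0$ be \eqref{eq:Q} with $\widehat H=H$, and let $x=(Eu+w,\lambda)$. Since $\B Eu\perp\Lambda_h$ and $w(0)=0$,
\[
 \langle\A x,x\rangle=\big[H(u,u)+2(\B w,\lambda)_\Lambda\big]+\big[2(Eu,w)_{L^2(\Gamma_T)}+\norm w_{L^2(\Gamma_T)}^2+\rho\norm{\B w}_\Lambda^2\big].
\]
The map $x\mapsto(u,\gamma^{1/2}\B w,\gamma^{-1/2}\lambda)$ is an isometry from the $\Q_0$-norm onto $(U_h,H)\times\Lambda_h\times\Lambda_h$. In these coordinates the first bracket is the form of the unitary operator that exchanges the last two components. By \eqref{eq:obs} and the choice of $\gamma$, the modulus of the second bracket is at most
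\[
 \tfrac12H(u,u)^{1/2}\gamma^{1/2}\norm{\B w}_\Lambda+\tfrac1{16}\gamma\norm{\B w}_\Lambda^2\le\tfrac5{16}\norm x_{\Q_0}^2 .
\]
Thus $\A$ is invertible and $\frac{11}{16}\norm x_{\Q_0}\le\norm{\A x}_{\Q_0^{-1}}\le\frac{21}{16}\norm x_{\Q_0}$. As $\Q_0\le\Q\le\vartheta\Q_0$, we obtain $\frac{11}{16\vartheta}\norm x_\Q\le\norm{\A x}_{\Q^{-1}}\le\frac{21}{16}\norm x_\Q$.
\end{proof}

The remaining task is to find an $\widehat H$ that is cheap to invert.

\section{Localization of discrete waves}\label{sec:loc}
\subsection{Spline discretization}
From now on $\Omega=(0,1)^d$ with $d\in\{2,3\}$, the number $n\ge2$ is a power of two, $h=1/n$, $\tau=T/n$ and $p\ge2$. Let $\mathcal S$ consist of the $C^{p-1}$ splines of degree $p$ on $(0,T)$ with knots in $\tau\Z$. Let $V$ consist of the restrictions to $(0,1)$ of the odd $2$-periodic $C^{p-1}$ splines of degree $p$ with knots in $h\Z$. We take
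\begin{equation}\label{eq:Yh}
 Y_h=\mathcal S\otimes V^{\otimes d},\qquad N=\dim(Y_h\times\Lambda_h)\asymp n^{d+1}.
\end{equation}
A quadratic $C^1$ spline that vanishes at $0$ and $1$ has an odd periodic $C^1$ extension. For $p=2$, \eqref{eq:Yh} is therefore exactly the space of \cite[Section 5]{BSSZ}. Spaces such as $V$, and their diagonalization by sine transforms, are well known \cite{MSS,LMRSS}. We derive the facts that we need.

\begin{notation}[Cost]
We count operations in exact real arithmetic. The constant $\Cobs$ and the Gram matrix of the B-splines in $L^2(\Gamma)$ are given. The symbol $\Ot$ suppresses a factor $C\log^C(n+(\alpha+\rho)^{-1})$.
\end{notation}

Let $\beta$ be the centred cardinal B-spline of degree $p$, so that $\hat\beta(\xi)=(\sin(\xi/2)/(\xi/2))^{p+1}$. For even $p$ put $x_i=(i-\frac12)h$ and $n'=n$. For odd $p$ put $x_i=ih$ and $n'=n-1$. A basis of $V$ is given, for $1\le k\le n'$, by
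\begin{equation}\label{eq:phi}
 \varphi_k(x)=A_k\sum_{i\in\Z}\sin(\pi kx_i)\,\beta\Big(\frac{x-x_i}h\Big)
 =A_k\sum_{m\in\Z}(-1)^{(p+1)m}\hat\beta(\pi kh+2\pi m)\sin(\pi(k+2nm)x).
\end{equation}
The second expression is Poisson's summation formula, and $A_k>0$ normalizes $\varphi_k$ in $L^2(0,1)$. The frequencies $|k+2nm|$ are all distinct, except that for $k=n$ the terms $m$ and $-1-m$ are equal. Hence $c\le A_k\le C$ and $\norm{\varphi_k}_\infty\le C$. The coefficient of $\sin(\pi kx)$ has modulus at least $c$, and that of $\sin(\pi(k+2n)x)$ has modulus at least $c(kh)^{p+1}$.

For $k\in\I=\{1,\dots,n'\}^d$ we set
\[
 \phi_k=\varphi_{k_1}\otimes\dots\otimes\varphi_{k_d},\qquad \eta_k=\pi\tau|k|,\qquad F_k(\xi)=\norm{(\xi^2+\tau^2\Delta)\phi_k}.
\]
Note that $c/n\le\eta_k\le C$. We identify $u=\sum u_k\phi_k\in U_h$ with its coefficient vector.

Expand $\phi_k$ in Dirichlet eigenfunctions. The eigenfunction with index $k$ has eigenvalue $\tau^{-2}\eta_k^2$ and a coefficient of modulus at least $c$. Increasing the largest component of $k$ by $2n$ gives a second eigenfunction. Its coefficient has modulus at least $c\eta_k^{p+1}$, and its eigenvalue is larger by at least $4\pi^2T^2\tau^{-2}$. So $\xi^2$ cannot be close to both scaled eigenvalues, and
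\begin{equation}\label{eq:Flow}
 F_k(\xi)\ge c\big(|\xi^2-\eta_k^2|+\eta_k^{p+1}\big)\qquad\text{for all }\xi\in\R.
\end{equation}
The triangle inequality gives
\begin{equation}\label{eq:Ftri}
 |F_k(\xi)-F_k(\xi')|\le|\xi^2-\xi'^2|\le F_k(\xi)+F_k(\xi').
\end{equation}

\begin{lemma}\label{le:modes}
There are $c_k\in\mathcal S$ with $E\phi_k=c_k\phi_k$ and $\norm{c_k}_\infty\le Cn^2$. Moreover,
\begin{equation}\label{eq:H}
 H(u,u)=u^\top Ru+\norm{Eu}^2_{L^2(\Gamma_T)},\qquad R=\diag(r_k),\qquad r_k\ge c(\alpha+\rho)n^{-2p}.
\end{equation}
Computing all $c_k$ and $r_k$, or applying one of $E$, $E'$, $G^{-1}$, $H$ and $\A$, costs $\Ot(N)$.
\end{lemma}
\begin{proof}
Different $\phi_k$ involve disjoint sets of Dirichlet eigenfunctions. Hence the spaces $\mathcal S\otimes\phi_k$ are mutually orthogonal for $(\B\cdot,\B\cdot)_\Lambda$, and the gradients $\nabla\phi_k$ are orthogonal too. Put $g_k(f,\tilde f)=(\B(f\phi_k),\B(\tilde f\phi_k))_\Lambda$. Then $E\phi_k=c_k\phi_k$, where $c_k$ minimizes $g_k(f,f)$ over $f\in\mathcal S$ with $f(0)=1$. The identity in \eqref{eq:H} holds with $r_k=\alpha\norm{\nabla\phi_k}^2+\rho g_k(c_k,c_k)$.

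Comparison with $f=1$ and the inverse inequality give $g_k(c_k,c_k)\le T\norm{\Delta\phi_k}^2\le Cn^4$. So $\norm{c_k\phi_k}_Y\le Cn^2$, and \eqref{eq:obs} bounds $c_k$. The minimum of $\norm{(\mu+\Delta)\phi_k}$ over $\mu\in\R$ is attained at $\mu=\norm{\nabla\phi_k}^2>0$. By \eqref{eq:Flow} it is at least $c\tau^{-2}\eta_k^{p+1}\ge cn^{1-p}$. Since $c_k(0)=1$, the inverse inequality gives $\norm{c_k}_{L^2(0,T)}^2\ge c\tau$. Thus $g_k(c_k,c_k)\ge cn^{1-2p}$. Together with $\norm{\nabla\phi_k}\ge1$, this bounds $r_k$ from below.

Fast sine transforms pass between B-spline coefficients and the basis $(\phi_k)$. In the latter basis, $E$ and $G^{-1}$ require one banded system of order $O(n)$ for each $k$. Its entries are obtained from one-dimensional integrals. Finally, the matrices of $a$ and $\A$ are sparse, and $H$ is obtained by composing $E$, $a$ and $E'$.
\end{proof}

\subsection{Recurrences}
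\begin{definition}
Let $s(\theta)=\sum_{|j|\le p}s_je^{\iu j\theta}$ with real coefficients $s_j=s_{-j}$. We say that $s$ \emph{annihilates} a sequence $f(1),\dots,f(M)$ if $\sum_js_jf(i+j)=0$ for $p<i\le M-p$. We call $s$ \emph{$\delta$-flat at $\theta_0$}, with constant $C_0$, if $s(\theta_0)\ne0$ and $|s(\theta)|\le C_0|s(\theta_0)|$ for $|\theta-\theta_0|\le\delta$.
\end{definition}

\begin{lemma}\label{le:rec}
The following statements hold for all $|\theta_0|\le\pi$, with a constant $C_0\le C$.
\begin{enumerate}
\item[(i)] For every $k\in\I$ there is an $s$, independent of $\theta_0$, that annihilates all sequences $c_k((i-1+\xi)\tau)$, $1\le i\le n$, with $\xi\in[0,1]$. It is $\delta$-flat at $\theta_0$ for $\delta=\min\{1,\,\big||\theta_0|-\eta_k\big|+\eta_k^p\}$.
\item[(ii)] For $1\le k\le n'$, the polynomial $\cos\theta-\cos(\pi kh)$ annihilates all sequences $\varphi_k(x+ih)$. It is $\delta$-flat at $\theta_0$ for $\delta=\min\{1,\,\big||\theta_0|-\pi kh\big|\}$, provided that $\delta>0$.
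\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\beta_i$ be the uniform B-spline with support $[i\tau,(i+p+1)\tau]$. For $0\le i\le n-p-1$ this support lies in $[0,T]$ and $\beta_i(0)=\beta_i'(0)=0$, so $g_k(c_k,\beta_i)=0$. Hence the coefficients of $c_k=\sum c_{k,i}\beta_i$ satisfy $\sum_js_jc_{k,i+j}=0$ for these $i$, where
\[
 s_j=\tau^3\int_\R\big(\W(\beta_0\phi_k),\W(\beta_j\phi_k)\big)_{L^2(\Omega)}\,dt .
\]
The value $c_k((i-1+\xi)\tau)$ is a combination of $c_{k,i-1},\dots,c_{k,i-1-p}$ with weights that do not depend on $i$. So $s$ annihilates these values. By Plancherel's theorem and periodization,
\begin{equation}\label{eq:symbol}
 s(\theta)=\sum_{m\in\Z}\hat\beta(\theta+2\pi m)^2F_k(\theta+2\pi m)^2 .
\end{equation}

We first bound $s(\theta_0)$ from below. By \eqref{eq:Ftri}, $F_k(\theta_0+2\pi)+F_k(\theta_0+4\pi)\ge8\pi^2$. The terms $m=0,1,2$ of \eqref{eq:symbol} therefore give
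\begin{equation}\label{eq:slow}
 s(\theta_0)\ge c\big(F_k(\theta_0)^2+|\theta_0|^{2p+2}\big)>0 .
\end{equation}
Put $\zeta=\big||\theta_0|-\eta_k\big|$. Then $|\theta_0|\le\zeta+\eta_k$, $\zeta\le|\theta_0|+\eta_k$ and $\eta_k^p\le C\eta_k$. With \eqref{eq:Flow} we obtain
\[
 \delta(2|\theta_0|+\delta)\le C(\zeta+\eta_k^p)(\zeta+\eta_k)\le C\big(\zeta(|\theta_0|+\eta_k)+\eta_k^{p+1}\big)\le CF_k(\theta_0).
\]
Let $|\theta-\theta_0|\le\delta$. The last estimate and \eqref{eq:Ftri} yield $F_k(\theta)\le CF_k(\theta_0)$ and $\delta^{2p+2}\le\delta^4\le CF_k(\theta_0)^2$. For $m\ne0$ we use $|\theta|\le\pi+1$ to get
\[
 \hat\beta(\theta+2\pi m)^2\le C|\theta|^{2p+2}|m|^{-2p-2},\qquad F_k(\theta+2\pi m)\le F_k(\theta_0)+Cm^2 .
\]
Since $p\ge2$, the resulting series converges, and
\[
 s(\theta)\le C\big(F_k(\theta_0)^2+|\theta|^{2p+2}\big)\le C\big(F_k(\theta_0)^2+|\theta_0|^{2p+2}\big).
\]
Comparison with \eqref{eq:slow} proves flatness.

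(ii) The recurrence follows from \eqref{eq:phi}. The modulus of the polynomial is the product of $2$ and the two factors $|\sin((\theta\pm\pi kh)/2)|$. Both numbers $\theta_0\pm\pi kh$ have distance at least $\delta$ from $2\pi\Z$. So each factor is at least $\delta/\pi$ at $\theta_0$, and it changes by at most $\delta/2$ for $|\theta-\theta_0|\le\delta$.
\end{proof}

\subsection{Windowed Fourier coefficients}
The next lemma replaces an $L^2$-norm on an interval by a sum of squares. The windows shrink towards the ends of the interval, so no information from outside the interval is used.

\begin{lemma}\label{le:win}
Let $L\ge1$ be an integer. Let $J$ be the time interval $(0,T)$ or a subinterval of $(0,1)$. There is a family $\Psi_J$ of $O(n)$ real linear functionals on the splines of degree $p$ over the corresponding grid. Each $\psi\in\Psi_J$ has a width $b\le n$, which is a power of two, and a frequency $\theta\in[0,\pi]$. The following properties hold with constants $C,C_1$ independent of $L$.
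\begin{enumerate}
\item[(a)] $\norm f_{L^2(J)}^2\le\sum_{\psi\in\Psi_J}\psi(f)^2\le4\norm f_{L^2(J)}^2$.
\item[(b)] At most $CL$ functionals of width $b$ have their frequency in a given interval of length $1/b$.
\item[(c)] In time, $|\psi(c_k)|\le Cn^32^{-L}$ if $b(|\theta-\eta_k|+\eta_k^p)>C_1$. In space, $|\psi(\varphi_k)|\le Cn2^{-L}$ if $b|\theta-\pi kh|>C_1$.
\item[(d)] The values of all functionals at one spline can be computed in $O(n(L+\log n)\log n)$ operations.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Consider first real sequences on $\{1,\dots,M\}$ with $M\le n$, and let $\dist(i)=\min\{i,M+1-i\}$. We take the point evaluations at all $i$ with $\dist(i)\le8pL$, and give them width $1$ and frequency $0$.

For $b=1,2,4,\dots$ let $D=8pLb$. The set $\{i:D<\dist(i)\le2D\}$ consists of at most two intervals $I$, each with at most $2D$ points. For each of them define the window
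\[
 w=1_{I^+}*\chi^{*2pL},\qquad \chi=b^{-1}1_{\{0,\dots,b-1\}},\qquad I^+=I-\{0,\dots,D/4\}.
\]
Then $0\le w\le1$ and $w=1$ on $I$. The window vanishes at distance more than $D/4$ from $I$. Its support thus lies in $\{3D/4<\dist\le9D/4\}$ and in an interval of fewer than $P=3D$ points. We take the real and imaginary parts of
\begin{equation}\label{eq:psi}
 P^{-1/2}\sum_if(i)w(i)e^{-\iu\theta_0i},\qquad \theta_0\in\tfrac{2\pi}P\Z\cap(-\pi,\pi],
\end{equation}
and give them width $b$ and frequency $|\theta_0|$. By Parseval's identity, their squares add up to $\sum_i w(i)^2f(i)^2$. The windows of widths $b$ and $b'\ge4b$ have disjoint supports, and the point evaluations overlap only the windows of width $1$. So each $f(i)^2$ is counted with a total weight between $1$ and $4$.

For a spline $f$, the Gauss rule with $p+1$ nodes integrates $f^2$ exactly on each cell. Each of these nodes gives a sequence of equidistant samples over the full cells in $J$. We apply the construction to these $p+1$ sequences and multiply by the square roots of the Gauss weights. The weighted Gauss nodes of the at most two partial cells are added as point evaluations. This gives (a). Property (b) holds because $P=24pLb$. The lengths $P$ add up to $O(n)$, which bounds the number of functionals. Running sums for the windows and fast Fourier transforms give (d).

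\emph{Localization.} Suppose that $s$ annihilates the sequence $f$ and is $\delta$-flat at $\theta_0$, with $0<\delta\le1$. We claim that there is a constant $C_2=C_2(p,C_0)>1$ such that
\begin{equation}\label{eq:claim}
 \Big|\sum_if(i)w(i)e^{-\iu\theta_0i}\Big|\le M2^{-L}\norm f_\infty\qquad\text{if }b\delta\ge C_2 .
\end{equation}
Let $(\mathsf Sv)(i)=v(i+1)$ and $U=\Id-s(\theta_0)^{-1}\sum_js_j\mathsf S^j$. If $v$ is supported in $\{\dist>p\}$, then $\sum f\,v=\sum f\,Uv$. The window is supported in $\{\dist>6pL\}$, and $U$ enlarges supports by at most $p$. We may therefore apply this identity $L$ times to $v(i)=w(i)e^{-\iu\theta_0i}$. We have
\[
 (U^Lv)(i)=e^{-\iu\theta_0i}(q(\mathsf S)^Lw)(i),\qquad q(e^{\iu t})=1-\frac{s(\theta_0-t)}{s(\theta_0)} .
\]
The polynomial $z^pq(z)$ has degree at most $2p$ and vanishes at $z=1$, so it equals $\sum_{l=1}^{2p}q_l(z-1)^l$. It is bounded by $1+C_0$ at the points $e^{\iu j\delta/p}$, $|j|\le p$. In the variable $(z-1)/\delta$ these points lie in the unit disc and have mutual distances at least $c$. Lagrange interpolation gives $|q_l|\le C\delta^{-l}$. Since $\norm\chi_{\ell^1}=1$ and $\norm{(\mathsf S-\Id)\chi}_{\ell^1}=2/b$,
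\[
 \norm{q(\mathsf S)\chi^{*2p}}_{\ell^1}\le C\sum_{l=1}^{2p}\Big(\frac2{b\delta}\Big)^l\le\frac12
\]
once $b\delta\ge C_2$. Now $q(\mathsf S)^Lw=1_{I^+}*(q(\mathsf S)\chi^{*2p})^{*L}$ has $\ell^1$-norm at most $M2^{-L}$, and \eqref{eq:claim} follows.

The factors that multiply $b$ in (c) are bounded by some constant $C_3\ge1$. Put $C_1=C_2C_3$. Either condition in (c) then forces $b>C_2$, so that $\psi$ comes from \eqref{eq:psi}. It also forces $b\delta\ge C_2$ for the respective $\delta$ of Lemma~\ref{le:rec}. Thus (c) follows from \eqref{eq:claim} and the bounds on $c_k$ and $\varphi_k$.
\end{proof}

\section{Fast realization of the preconditioner}\label{sec:fast}
\subsection{Compression of the reduced Hessian}
We fix $L=\lceil C_*\log_2(n+(\alpha+\rho)^{-1})\rceil$ with a sufficiently large constant $C_*$. All matrices $K$ below have their columns indexed by $\I$.

\begin{lemma}\label{le:pert}
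Let $K^\circ$ have $O(n^d)$ rows and satisfy
\begin{equation}\label{eq:frame}
 \norm{Eu}^2_{L^2(\Gamma_T)}\le|K^\circ u|^2\le4^d\norm{Eu}^2_{L^2(\Gamma_T)}\qquad\text{for all }u\in U_h.
\end{equation}
If the entries of $K-K^\circ$ are bounded by $Cn^32^{-L}$, then $\widetilde H=R+K^\top K$ satisfies $\frac14H\le\widetilde H\le144H$.
\end{lemma}
\begin{proof}
The matrix $H^\circ=R+K^{\circ\top}K^\circ$ lies between $H$ and $64H$. By \eqref{eq:H} and the choice of $L$,
\[
 \norm{K-K^\circ}\le Cn^{d+3}2^{-L}\le\tfrac12\min_kr_k^{1/2}.
\]
The triangle inequality gives $\big|\norm u_{\widetilde H}-\norm u_{H^\circ}\big|\le\frac12\norm u_{H^\circ}$. Hence $\frac14H^\circ\le\widetilde H\le\frac94H^\circ$.
\end{proof}

We invert $\widetilde H$ by Woodbury's formula
\begin{equation}\label{eq:wood}
 \widetilde H^{-1}=R^{-1}-R^{-1}K^\top\Sigma^{-1}KR^{-1},\qquad \Sigma=\Id+KR^{-1}K^\top .
\end{equation}
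The following form of nested dissection \cite{Geo} will be used in frequency space.

\begin{lemma}\label{le:nd}
Let $e\in\{1,d\}$, and assign a position in $(0,2n]^e$ to each column of $K$. Suppose that each row has a connected set $Z\subset\R^e$ that contains the positions of its nonzero entries. Suppose also that every closed unit cube of the integer lattice meets the sets of at most $\nu$ rows. Given the nonzero entries of $K$, a set-up of cost $\Ot(n^d\nu^2+n^{\max\{e,3e-3\}}\nu^3)$ allows $\widetilde H^{-1}$ to be applied at cost $\Ot(n^d\nu+n^{\max\{e,2e-2\}}\nu^2)$.
\end{lemma}
\begin{proof}
Zero rows are discarded. Each column has at most $\nu$ nonzero entries. So $K$ and $K^\top$ are applied at cost $\Ot(n^d\nu)$, and the positive definite matrix $\Sigma$ is assembled at cost $\Ot(n^d\nu^2)$.

The \emph{support} of a row is the set of positions of its nonzero entries. Two rows are coupled in $\Sigma$ only if their supports meet. Subdivide $(0,2n]^e$ dyadically into half-open cubes, down to side $1$. Assign each row to the smallest cube that contains its support. We compute the Cholesky factorization of $\Sigma$, treating the rows of each cube after those of its subcubes.

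Let $\mathcal F(Q)$ be the set of rows whose support meets the cube $Q$ and that are not assigned to a proper subcube of $Q$. Rows assigned to disjoint cubes are not coupled. A path that starts at a row of $Q$ and runs through eliminated rows therefore stays among the rows supported in $Q$. Consequently, eliminating the rows of $Q$ changes only the block indexed by $\mathcal F(Q)$.

Let $Q$ have side $t>1$. The support of a row in $\mathcal F(Q)$ meets some child $Q'$ of $Q$ without being contained in it. Its connected set $Z$ thus meets $\partial Q'$, which is covered by $O(t^{e-1})$ unit cubes. Hence $\#\mathcal F(Q)\le C\nu t^{e-1}$, and this also holds for $t=1$. The cost of the factorization and the size of the factor are bounded by
\[
 C\sum_t(n/t)^e(\nu t^{e-1})^3\qquad\text{and}\qquad C\sum_t(n/t)^e(\nu t^{e-1})^2 ,
\]
where $t\le2n$ runs over the powers of two. Together with \eqref{eq:wood}, this gives the assertion.
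\end{proof}

\subsection{The main result}
We say that $\Gamma$ \emph{has axis-parallel faces} if it is a finite union of axis-parallel segments ($d=2$) or rectangles ($d=3$). The observation surface in the experiments of \cite{BSSZ} is of this kind.

\begin{theorem}\label{th:main}
Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$, let $p\ge2$, and let $Y_h$ be given by \eqref{eq:Yh}. For all $\alpha>0$ and $\rho\ge0$ there is a preconditioner $\Q$ of the form \eqref{eq:Q} with
\[
 \kappa(\Q^{-1}\A)\le2
\]
and the following costs.
\begin{enumerate}
\item[(i)] If $p\le d$, or if $\Gamma$ has axis-parallel faces, the set-up costs $\Ot(n^{3d-3})$ and each application of $\Q^{-1}$ costs $\Ot(N)$.
\item[(ii)] For every $p$ and $\Gamma$, the set-up costs $\Ot(n^{3d-2})$ and each application of $\Q^{-1}$ costs $\Ot(n^{2d-1})$.
\end{enumerate}
The storage for the preconditioner obeys the same bound as one application.
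\end{theorem}
\begin{proof}
In Steps 1--3 we construct a matrix $\widetilde H$ as in Lemma~\ref{le:pert} whose inverse has the stated costs. Step 4 defines $\widehat H$. By Lemmas~\ref{le:modes} and~\ref{le:win}(d), all numbers $\psi(c_k)$ and $\psi(\varphi_k)$ are computed at cost $\Ot(N)$. Lemma~\ref{le:win}(a) gives $|\psi(c_k)|\le Cn^2$ and $|\psi(\varphi_k)|\le C$.

\emph{Step 1: axis-parallel faces.} Split $\Gamma$ into finitely many faces $\{x_{j_0}=\xi\}\times\prod_{j\ne j_0}J_j$ that overlap only in null sets. For each face, each $\psi_0\in\Psi_{(0,T)}$ and each choice of $\psi_j\in\Psi_{J_j}$, $j\neq j_0$, the matrix $K^\circ$ has the row
\[
 k\mapsto\varphi_{k_{j_0}}(\xi)\,\psi_0(c_k)\prod_{j\ne j_0}\psi_j(\varphi_{k_j}).
\]
Applying Lemma~\ref{le:win}(a) in each of the $d$ variables of the face and time gives \eqref{eq:frame}. Let $b_j,\theta_j$ be the width and frequency of $\psi_j$. With this row we associate
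\[
 Z=\big\{x\in[0,2n]^d:\ b_0\big|\theta_0-\pi\tau|x|\big|\le C_1,\quad b_j|\theta_j-\pi hx_j|\le C_1\ \text{ for }j\ne j_0\big\}.
\]
We obtain $K$ by deleting the entries with $k\notin Z$. By Lemma~\ref{le:win}(c), Lemma~\ref{le:pert} applies.

The set $Z$ is connected, because it is convex in the coordinates $(x_1^2,\dots,x_d^2)$. On a unit cube, $\pi\tau|x|$ and $\pi hx_j$ vary by at most $C/n$. If $Z$ meets this cube, each $\theta_j$ therefore lies in an interval of length $C/b_j$ determined by the cube and $b_j$. There are $O(\log^dn)$ choices of widths, so Lemma~\ref{le:win}(b) leaves at most $\nu=C(L\log n)^d$ rows. The same observation lets us list the retained entries at cost $\Ot(n^d)$. We apply Lemma~\ref{le:nd} with $e=d$ and with $k$ as the position of column $k$. The set-up costs $\Ot(n^{3d-3})$ and one application costs $\Ot(n^{2d-2})$. Since $d\le3$, we have $n^{2d-2}\le CN$.

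\emph{Step 2: general $\Gamma$ and $p$.} For every $t\ge1$, the set $\Gamma$ is covered by $O(t^{d-1})$ cubes of side $1/t$. In particular, only $O(n^{d-1})$ tensor product B-splines have a support that meets $\Gamma$. Factor their Gram matrix in $L^2(\Gamma)$ as $W^\top W$, with $W$ square, at cost $O(n^{3d-3})$. The B-splines are nonnegative and sum to one, so $|Wv|\le C\max_i|v_i|$. Let column $k$ of $\Phi$ hold the coefficients of $\phi_k$ for these B-splines. By \eqref{eq:phi}, these are the values at the B-spline centres of
\[
 \sigma_k(x)=\prod_{j=1}^dA_{k_j}\sin(\pi k_jx_j).
\]
Let $K^\circ$ consist of the blocks
\begin{equation}\label{eq:blocks}
 W\Phi\,\diag(\psi(c_k))_{k\in\I},\qquad\psi\in\Psi_{(0,T)} .
\end{equation}
Lemma~\ref{le:win}(a), applied at each point of $\Gamma$, gives \eqref{eq:frame}. The entries of $W\Phi$ are bounded by $C$, and sine transforms compute them at cost $\Ot(n^{2d-1})$.

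We give column $k$ the position $|k|$. With the rows of block $\psi$ we associate the interval $Z=\{x\in\R:b|\theta-\pi\tau x|\le C_1\}$, and we delete the entries with $|k|\notin Z$. As in Step 1, Lemma~\ref{le:pert} applies, and every unit interval meets the sets of $\Ot(1)$ blocks. Lemma~\ref{le:nd} with $e=1$ and $\nu=\Ot(n^{d-1})$ gives the costs in (ii).

\emph{Step 3: general $\Gamma$ and $p\le d$.} We start again from \eqref{eq:blocks}. Call $k$ \emph{active} for $\psi$ if $b(|\theta-\eta_k|+\eta_k^p)\le C_1$. Let $D_\psi$ be the diagonal matrix with entry $\psi(c_k)$ for active $k$ and $0$ otherwise. If $k$ is active, then
\[
 |k|\le Cnb^{-1/p}\qquad\text{and}\qquad\theta\le\eta_k+C_1/b\le Cb^{-1/p}.
\]
By Lemma~\ref{le:win}(b), at most $CLb^{1-1/p}$ functionals of width $b$ have $D_\psi\ne0$. Choose a power of two $n_b\asymp nb^{-1/p}$ such that $|k|\le n_b/8$ whenever $k$ is active for a functional of width $b$.

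At each B-spline centre we interpolate $\sigma_k$ from the grid $n_b^{-1}\Z^d$, using the $2L$ nearest nodes in each direction. For $|k|\le n_b/8$, the Lagrange remainder for one sine factor is at most
\[
 \Big(\frac{\pi|k|}{n_b}\Big)^{2L}\frac{(L!)^2}{(2L)!}\le4^{-L}.
\]
So the error for $\sigma_k$ is at most $C4^{-L}$. All nodes in use lie within distance $CL/n_b$ of $\Gamma$, and their number is $m_b\le CL^dn_b^{d-1}$. Let column $k$ of $\Phi_b$ hold the values of $\sigma_k$ at these nodes, and let $\Pi_b$ be the interpolation matrix. By Lemma~\ref{le:win}(c), the entries of $W\Pi_b\Phi_bD_\psi$ differ from those of \eqref{eq:blocks} by at most $Cn^32^{-L}$. Thus Lemma~\ref{le:pert} applies to these blocks.

At cost $\Ot(n^{3d-3})$ we compute $m_b\times m_b$ matrices $W_b$ with $W_b^\top W_b=(W\Pi_b)^\top W\Pi_b$. Let $K$ consist of the blocks $W_b\Phi_bD_\psi$ with $D_\psi\ne0$. This replacement leaves $K^\top K$, and hence $\widetilde H$, unchanged. Since $p\le d$, the number of rows of $K$ is at most
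\begin{equation}\label{eq:rank}
 C\sum_bLb^{1-1/p}L^dn_b^{d-1}\le CL^{d+1}n^{d-1}\sum_bb^{1-d/p}=\Ot(n^{d-1}).
\end{equation}
One block, or its transpose, is applied by a sine transform on the coarse grid and a product with $W_b$ or $W_b^\top$. This costs $\Ot(n_b^d+n_b^{2d-2})=\Ot(n^{d-1}n_b^{d-1})$. Summing as in \eqref{eq:rank}, we see that $K$ and $K^\top$ are applied at cost $\Ot(n^{2d-2})$. The matrix $\Sigma$ in \eqref{eq:wood} has order $\Ot(n^{d-1})$. It is therefore assembled column by column, and factored, at cost $\Ot(n^{3d-3})$. After that, $\widetilde H^{-1}$ is applied at cost $\Ot(n^{2d-2})$. Together with Step 1, this gives the costs in (i).

\emph{Step 4: the condition number.} By Lemma~\ref{le:pert}, the spectrum of $\frac14\widetilde H^{-1}H$ lies in $[1/576,1]$. Fix an integer $j_*$ with $(575/576)^{j_*}\le1/22$ and put
\[
 \widehat H^{-1}=\tfrac14\sum_{j=0}^{j_*-1}\big(\Id-\tfrac14\widetilde H^{-1}H\big)^j\widetilde H^{-1}.
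\]
This matrix is symmetric, and $\widehat H^{-1}H=\Id-(\Id-\frac14\widetilde H^{-1}H)^{j_*}$ has its spectrum in $[21/22,1]$. Theorem~\ref{th:robust} gives $\kappa(\Q^{-1}\A)\le2$. By \eqref{eq:Qinv}, one application of $\Q^{-1}$ needs a fixed number of applications of $\widetilde H^{-1}$, $H$, $E$, $E'$ and $G^{-1}$. Lemma~\ref{le:modes} completes the operation count. Only data that are read during an application have to be stored.
\end{proof}

\begin{corollary}
For the quadratic splines of \cite{BSSZ} on the unit square, and all $\Gamma$, $T$, $\alpha>0$ and $\rho\ge0$, preconditioned MINRES reduces the residual in the $\Q^{-1}$-norm by a factor $\varepsilon\in(0,\frac12)$ in $\Ot(N\log\varepsilon^{-1})$ operations, including the set-up.
\end{corollary}
\begin{proof}
For $p=d=2$, Theorem~\ref{th:main}(i) applies and $n^{3d-3}\asymp N$. Since $\kappa(\Q^{-1}\A)\le2$, the Chebyshev bound for $(\Q^{-1}\A)^2$ shows that $2j$ iterations reduce the residual by the factor $2\cdot3^{-j}$.
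\end{proof}

\subsection{Discussion regarding the scope of the result}
The term $\eta_k^p$ in Lemma~\ref{le:rec} expresses the numerical damping of high frequencies by the least-squares definition of $E$. By \eqref{eq:rank}, for $p\le d$ the observation term of $H$ has numerical rank $\Ot(n^{d-1})$, although $U_h$ has dimension of order $n^d$. Step 3 profits from this property of the discretization. Steps 1 and 2 do not use it and cover every degree.

Theorem~\ref{th:robust} holds on general domains, but the cost bounds use the unit square or cube, uniform grids and constant sound speed. In three dimensions our set-up is not nearly linear. The bounds are asymptotic, and we have not optimized the constants or the powers of the logarithm. We do not analyse rounding or discretization errors, and we report no numerical experiments.

\end{document}
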